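# When high-dimensional noise makes fate inference from single cell snapshots exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Cell fates are often predicted from a random walk on the *k*-nearest-neighbor (knn) graph of a snapshot. Population Balance Analysis (PBA) interprets this walk as diffusion on a potential landscape. Its success raises two questions: why noisy genes improve its accuracy, and why a landscape can describe an asymmetric gene network. We study $N$ cells drawn from a smooth low-dimensional manifold, with added Gaussian noise of a common covariance $\Sigma$, and with $\log N\ll k\ll N$. When the noise is negligible, PBA converges to a model with the wrong diffusion, unless the cell density is uniform. When the noise spans many more than $\log^3N$ directions and exceeds the spacing between neighbors by a power of $N$, almost every true neighbor is lost. We prove that PBA is nevertheless consistent in this setting, for all entry and exit rates, if and only if $\operatorname{tr}\Sigma^2=o(\log N)$. Below this threshold, noise changes the limit of the graph Laplacian into the operator that population balance requires. For flat manifolds with small fluctuations in many genes, we also show that a class of bounded, randomly oriented regulatory asymmetries affects fate only by raising the diffusion. For arbitrary orientations, landscape barriers still suppress fates exponentially.

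## Introduction

A snapshot of a differentiating tissue records where cells are in gene expression space, but not where they are going. A common response is to join each cell to its nearest neighbors and compute absorption probabilities on the resulting graph (1, 2). The graph appears to do much of the work. In a recent benchmark, an undirected walk on it predicted clonal fate about as well as, or better than, eighteen dynamical methods (3).

Weinreb et al. (1) gave this practice a biophysical basis. They derived a diffusion-drift equation from population balance and proposed PBA to solve it. They also made two surprising observations. First, accuracy improved as they added genes carrying only noise. Second, their landscape predicted hematopoietic fates even though landscapes require symmetric gene regulation. They posed the second observation as an open paradox.

Existing theory leaves the first observation largely unexplained. On a manifold of dimension $m$ with cell density $c$, the knn Laplacian approximates a diffusion of strength proportional to $c^{-2/m}$ (4, 5). This distortion fades as the dimension grows, but neighborhoods shrink only if $N/k$ is exponentially large in the dimension. Work on noisy data mostly concerns kernel graphs, and identifies conditions under which noise is harmless or can be normalized away (6–8). Other work asks when true neighbors can be recovered by denoising (9). It is also known that high-dimensional knn graphs develop *hubs*, points chosen as neighbors by very many others (10). We know of no continuum limit for a knn graph whose neighbors are selected mainly by high-dimensional noise.

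Here we find that limit for Gaussian noise with a common covariance, along with the sharp noise level at which it fails. The analysis covers the whole PBA algorithm, including its exponential transition weights.

We then turn to the paradox. Generic non-oscillatory networks can be described as gradient-like flows in a suitable metric (11), and non-gradient drifts can be identified from additional snapshots or structural assumptions (12, 13). We ask instead whether the landscape inferred from one snapshot predicts the right fates. We obtain an exact limit for a class of randomly oriented asymmetries, and an exponential bound for arbitrary bounded ones. All proofs are in the Theory Supplement.

## Results

### A model of snapshots with many noisy genes

Cell states lie on $\mathcal M=\iota([0,1]^m)$, where $\iota$ is a fixed smooth embedding into a Euclidean space, regarded as a subspace of the gene expression space $\mathbb R^d$. For $m\ge2$, $\mathcal M$ can have the shape of a thickened branching tree. We identify functions on $\mathcal M$ with functions on the cube, and take gradients in the metric of $\mathcal M$. The cell distribution $\mu$ has a continuous, positive density $c$ on $\mathcal M$. We observe

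$$x_i=\iota(y_i)+z_i,\qquad y_i\sim\mu,\quad z_i\sim\mathcal N(0,\Sigma),\qquad i=1,\dots,N,$$

with all draws independent. The quantities $d$, $\Sigma$ and $k$ may depend on $N$. Throughout, $k/\log N\to\infty$ and $k/N\to0$.

Cells enter at rate $R_+$ and exit at rate $R_-$. Of the exit rate, a part $S$ leads to the fate of interest. The rates are continuous, nonnegative functions of $y$, with $S\le R_-$ and $\int R_+\,d\mu=\int R_-\,d\mu>0$. Put $R=R_+-R_-$.

For a diffusion constant $D>0$ and a continuous weight $\vartheta>0$, define a mean-zero potential $U\in H^1$ and a bounded fate probability $h\in H^1$ by

$$\int\vartheta\,\nabla U\cdot\nabla\varphi\,d\mu=\int R\varphi\,d\mu,\tag{1}$$

$$\int\Big(\tfrac D2\vartheta\,\nabla h\cdot\nabla\varphi+\vartheta\varphi\,\nabla U\cdot\nabla h+R_-h\varphi\Big)d\mu=\int S\varphi\,d\mu\tag{2}$$

for all smooth $\varphi$. The **true model** is $\vartheta=1$. It is the steady-state model of ref. 1, with landscape $U-\frac D2\log c$ and reflecting boundary. Other weights will describe errors made by the graph.

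Draw an *arrow* $i\to j$ when $x_j$ is one of the $k$ points nearest to $x_i$. Join $i$ and $j$ by an *edge* if there is an arrow in either direction, and let $L$ be the unnormalized Laplacian of this graph. With a scale factor $\alpha$ that converts graph steps into time, PBA proceeds as follows.

1. Compute $V=\alpha^{-1}L^+R$, where $L^+$ is the pseudo-inverse.
2. Let a cell jump along an edge from $i$ to $j$ at rate $\frac{\alpha D}{2}e^{(V_i-V_j)/D}$, and exit at rate $R_-(y_i)$.
3. Report the probability $\hat h_i$ that a cell starting at $i$ exits into the fate of interest.

The prediction depends on $\alpha$ and $D$ only through their product, so fitting $D$ also fits the scale. We measure error by $\|f\|_N^2=\frac1N\sum_if_i^2$, evaluating functions at the sampled cells.

### Noise turns the knn graph into a Gaussian kernel graph

The relevant noise level is $s=(\operatorname{tr}\Sigma^2)^{1/2}$. For $d$ independent genes of variance $\sigma^2$, it equals $\sigma^2\sqrt d$. We say that the noise is **high-dimensional** if, for some fixed $\eta>0$,

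$$\frac{s^2}{\|\Sigma\|^2\log^3N}\to\infty\qquad\text{and}\qquad n:=\frac Nk\min(1,s)^{m/2}\ge N^\eta .\tag{H}$$

Here $\|\Sigma\|$ is the operator norm. For independent genes of equal variance, the first condition reads $d\gg\log^3N$. The second places $s$ above the squared neighbor spacing $(k/N)^{2/m}$ by a power of $N$. We distinguish three regimes.

> 1) *Weak noise:* $s\log N=o\big((k/N)^{2/m}\big)$. This includes $\Sigma=0$.
>
> 2) *Moderate noise:* (H) holds and $s^2=o(\log N)$.
>
> 3) *Strong noise:* (H) holds and $\liminf s^2/\log N>0$.

Define a bandwidth $\varepsilon$ by

$$\varepsilon=(k/N)^{1/m}\ \text{ for weak noise},\qquad \varepsilon^2=s\sqrt{\frac{3}{4\log n}}\ \text{ under (H)}.$$

**Theorem 1.** *With moderate noise, the following hold in probability.*

*(a) A set of at most $Nn^{-1/3+o(1)}$ cells receives all but a vanishing fraction of the arrows.*

*(b) The empirical law of $\big(y_i,(y_j-y_i)/\varepsilon\big)$ over arrows $i\to j$ converges weakly to the law of $(y,u)$, where $y\sim\mu$ and $u$ is a standard Gaussian tangent vector at $y$.*

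*(c) For each fixed $l$, the $l$-th eigenvalue of $L/(k\varepsilon^2)$ converges to the $l$-th Neumann eigenvalue of $f\mapsto-c^{-1}\nabla\cdot(c\nabla f)$.*

Since $\varepsilon\gg(k/N)^{1/m}$, almost none of these arrows occurs in the noise-free graph.

The mechanism is as follows. A neighbor is a cell with an extremely favorable noise fluctuation. The far tail of a Gaussian is locally exponential, so a handicap in squared distance reduces the chance of selection by a Gaussian factor. The same principle underlies logit models of choice (14). A higher cell density shifts the selection threshold, but leaves the width of this factor unchanged. Every cell thus contributes $k$ arrows of the same typical length, which suggests the energy $\int c|\nabla f|^2$. Diffusion maps obtain this energy by an explicit density correction (15). The main work in the proof is to show that a function cannot lower its energy by exploiting the noise coordinates or the hubs.

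### PBA is consistent up to a sharp noise threshold

**Theorem 2.** *Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$.*

*(a) With weak noise and $\alpha=1/(k\varepsilon^2)$, both $\|V-U\|_N$ and $\|\hat h-h\|_N$ tend to zero in probability, where $U,h$ solve Eqs. (1–2) with*
$$\vartheta=\frac{(\omega_mc)^{-2/m}}{2(m+2)}.$$
*If $c$ is not constant, this limit differs from the true fate probability for some rates. The same is true after multiplying $\alpha$ by any positive constant.*

*(b) With moderate noise and $\alpha=1/(k\varepsilon^2)$, both errors tend to zero in probability for the true model, $\vartheta=1$.*

*(c) With strong noise, there are rates and a number $\delta>0$ such that, with probability tending to one, $\|\hat h-h\|_N\ge\delta$ for the true $h$, simultaneously for every $\alpha>0$.*

Under (H), therefore, PBA is consistent for all rates if and only if

$$\operatorname{tr}\Sigma^2=o(\log N).$$

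Within this range $s$ may diverge. PBA can then be asymptotically exact even though the random error in a typical squared distance exceeds the squared diameter of the whole manifold.

### Randomly oriented asymmetry acts as extra diffusion

So far the noise has had no influence on fate. We now let the fluctuating genes take part in an asymmetric network.

In this subsection and the next, $\mathcal M\subset\mathbb R^m$ is flat, with Euclidean coordinate $y$. We assume that the true potential $U$ is $C^1$ up to the boundary. The full state is $x=(y,z)$, where $z\in\mathbb R^{d-m}$ has nonsingular covariance $\Sigma$. The snapshot has density $\rho(y,z)=c(y)\,\mathcal N(z;0,\Sigma)$.

Following the usual decomposition of non-gradient drifts (16, 17), an antisymmetric matrix field $Q$ defines the drift

$$\boldsymbol J_a=-\partial_a\Big(U-\tfrac D2\log\rho\Big)+\frac{D}{2\rho}\sum_b\partial_b(\rho\,Q_{ba}).$$

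With conormal reflection at the boundary, all these networks produce the same snapshot. Their asymmetry can be large. If $Q=Q(y)$ and $\Sigma=\sigma^2I$, the interactions among the fluctuating genes form the matrix $-\frac{D}{2\sigma^2}(I-Q_{zz})$. The fate probability $h^Q\in H^1(\rho)$ is defined by

$$\int\Big(\tfrac D2(I+Q)\nabla h^Q\cdot\nabla\zeta+\zeta\,\nabla U\cdot\nabla h^Q+R_-h^Q\zeta\Big)\rho=\int S\zeta\rho\quad\text{for all }\zeta\in H^1(\rho).\tag{3}$$

**Theorem 3.** *In this flat setting, let $d\to\infty$ and $\|\Sigma\|\to0$. Let $Q_0(y)$ be antisymmetric $d\times d$ matrices whose operator norms and Lipschitz constants are bounded independently of $d$. Suppose that*
$$\tfrac1d\operatorname{tr}\big(I+Q_0(y)^{\mathsf T}Q_0(y)\big)^{-1}\to\tau(y)\quad\text{uniformly}.$$
*Let $Q=OQ_0O^{\mathsf T}$, with $O$ uniformly distributed in $SO(d)$. Then $\|h^Q-h\|_{L^2(\rho)}\to0$ in probability, where $h$ solves Eq. (2) with $\vartheta=1$ and with $D$ replaced by $D/\tau(y)$.*

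The bound on $Q_0$ need not be small. It is classical that incompressible flow enhances diffusion (17). High dimension also removes the rotational and anisotropic parts of the enhancement, leaving a scalar.

Moderate noise implies $d\to\infty$ and $\|\Sigma\|\to0$, so Theorems 2 and 3 combine.

**Corollary.** *In the setting of Theorem 3, suppose that the noise is moderate and $\tau$ is constant, as it is when $Q_0$ does not depend on $y$. Then PBA with $\alpha=1/(k\varepsilon^2)$ and diffusion parameter $D/\tau$ satisfies $\|\hat h-h^Q\|_N\to0$ in probability.*

For these networks, PBA infers the wrong regulatory interactions and still predicts the right fate probabilities, with one fitted constant.

### Landscape barriers restrict fate for every bounded asymmetry

Part of the prediction survives without random orientation and without any limit. Assume $S\not\equiv0$. Define the barrier $b(y)$ as the infimum of the total ascent $\int\big(\frac{d}{dt}U(y_t)\big)_+dt$ over Lipschitz paths in $\mathcal M$ from $y$ to the support of $S$.

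**Theorem 4.** *In the flat setting, let $Q(y,z)$ be any measurable antisymmetric field with $\|Q\|\le\theta$. Then*
$$\int R_+\,(h^Q)^2\exp\!\Big(\frac{4b}{D(1+\theta^2)}\Big)\rho\;\le\;\int S\,d\mu .$$

With uniform proliferation, $h^Q\exp\big(2b/[D(1+\theta^2)]\big)$ therefore has root mean square at most one over the snapshot. The same factor $1+\theta^2$ multiplies the diffusion in Theorem 3 when $Q_0^{\mathsf T}Q_0=\theta^2I$.

## Discussion

In the models studied here, having many genes helps PBA in two ways. It removes the density bias of the knn graph, and it turns randomly oriented asymmetry into scalar diffusion.

**Consequences for preprocessing.** Perfect denoising places the data in the weak regime, where PBA is biased. Appending artificial Gaussian coordinates at a moderate level removes that bias. Too little denoising is also costly: for independent genes satisfying (H), consistency requires $\log N\gg d\sigma^4$. Collecting more cells is a very inefficient remedy for excess noise.

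**Where these conclusions could fail.** Our noise is Gaussian and has the same covariance in every cell. Sequencing noise has neither property exactly, and unequal noise levels are known to distort graphs (7). We prove no convergence rates, so the theorems do not certify a particular data set, such as the 50-dimensional simulations of ref. 1. We also leave open the crossover $s=(k/N)^{2/m}N^{o(1)}$ between weak and moderate noise.

**How much of the paradox is resolved?** Theorem 3 treats drifts that are affine in the fluctuating genes, with asymmetry oriented independently of the differentiation manifold. It does not cover an oscillator aligned with that manifold, like the repressilator on which PBA failed in ref. 1. For bounded asymmetry of arbitrary orientation, we prove only that fates behind high barriers are rare. Theorem 4 says nothing about the biases of uncommitted cells.

## THEORY SUPPLEMENT

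### 1. Conventions and cited results

"Whp" means with probability tending to one. In Sections 1–4, $o(1)$ denotes a quantity bounded by a deterministic null sequence, uniformly over cells and bins. We write $\bar\Phi$ for the standard Gaussian upper tail, and $\bar\varepsilon=\min(\varepsilon,1)$. Besides the Chernoff and Bernstein inequalities, we use two published results.

**Cramér's estimate** (ref. 18, Lemma 2.3). Suppose $X$ has mean 0, variance 1, and $l$-th cumulant at most $l!/\Delta^{l-2}$ in absolute value for every $l\ge3$. As $\Delta\to\infty$, $P(X>w)=(1+o(1))\bar\Phi(w)$, uniformly in $X$ and in $0\le w\le o(\Delta^{1/3})$.

**Matrix Chernoff bound** (a consequence of ref. 19, Theorem 1.1). Let $Y_i$ be independent positive semidefinite matrices of size at most $N$, with $\|Y_i\|\le M$. With probability at least $1-N^{-9}$,
$$\Big\|\sum Y_i\Big\|\le e^2\Big\|\sum EY_i\Big\|+10M\log N.$$

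The compactness strategy of Section 5 follows the variational approach to point clouds (20). The exponential weight in Section 8 follows Agmon (21).

In all three regimes, $\|\Sigma\|\log N=o(\varepsilon^2)$. A Gaussian tail bound therefore gives, whp for all pairs,

$$\big|(\iota(y_i)-\iota(y_j))\cdot(z_i-z_j)\big|\le o(\varepsilon)\,|\iota(y_i)-\iota(y_j)|.\tag{S1}$$

### 2. How neighbors are selected under (H)

Put $r=s^2/\|\Sigma\|^2$, and define $t$ by $N\bar\varepsilon^m\bar\Phi(t)=k$. Then

$$\bar\Phi(t)=n^{-1+o(1)},\qquad t^2\sim2\log n\asymp\log N,\qquad \frac{t}{\sqrt6\,s}\sim\frac1{2\varepsilon^2},\qquad t^3=o(\sqrt r).$$

The ratio $\bar\Phi(t+\kappa/t)/\bar\Phi(t)$ tends to $e^{-\kappa}$ uniformly for bounded $\kappa$, and is at most $e^{-\kappa}$ for all $\kappa\ge0$. Define

$$a_j=\frac{\operatorname{tr}\Sigma-|z_j|^2}{\sqrt2\,s},\quad \xi_{ij}=\frac{z_i\cdot z_j}{s},\quad W_{ij}=\frac{a_j+\sqrt2\,\xi_{ij}}{\sqrt3},\quad \Lambda(y,y')=\frac{|\iota(y)-\iota(y')|^2}{2\varepsilon^2}.$$

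Then $|z_i-z_j|^2=|z_i|^2+\operatorname{tr}\Sigma-\sqrt6\,sW_{ij}$. By (S1), whp the neighbors of $i$ are the $k$ cells with the largest values of a score

$$T_{ij}=t(W_{ij}-t)-(1+o(1))\Lambda(y_i,y_j)+o(1).\tag{S2}$$

Bernstein's inequality gives, whp for all $i,j$,

$$\big|z_i^{\mathsf T}\Sigma z_j/s^2-\mathbf 1_{i=j}\big|\le C\sqrt{\log N/r}=o(t^{-2}).\tag{S3}$$

Call $z_i$ *typical* if this holds for $j=i$. Call cell $j$ a *hub* if $|a_j-t/\sqrt3|\le\sqrt t$.

**Lemma 1.** *Fix $C$. Uniformly over typical $z_i$, for $j\ne i$:*

*(i) $P(W_{ij}>w\mid z_i)=(1+o(1))\bar\Phi(w)$ for $0\le w\le Ct$.*

*(ii) $P(W_{ij}>t+\kappa/t\text{ and }j\text{ is a hub}\mid z_i)=(1+o(1))e^{-\kappa}\bar\Phi(t)$ for $|\kappa|\le C$.*

*Proof.* Let $\sigma_l$ be the eigenvalues of $\Sigma/s$, so that $\sum\sigma_l^2=1$ and $\sigma_l\le r^{-1/2}$. Given $z_i$, write $a_j=\sum\sigma_l(1-g_l^2)/\sqrt2$ and $\xi_{ij}=\sum v_lg_l$. Here the $g_l$ are independent standard Gaussians and $\sum v_l^2=1+o(t^{-2})$. Hence

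$$\log Ee^{\lambda a_j+\lambda'\xi_{ij}}=\sum_l\left[\frac{\lambda\sigma_l}{\sqrt2}-\frac12\log(1+\sqrt2\lambda\sigma_l)+\frac{\lambda'^2v_l^2}{2(1+\sqrt2\lambda\sigma_l)}\right].\tag{S4}$$

Expanding shows that $W_{ij}$ has mean 0, variance $1+o(t^{-2})$, and $l$-th cumulant at most $l!\,(C'/\sqrt r)^{l-2}$ in absolute value for $l\ge3$. Cramér's estimate gives (i).

For $\lambda,\lambda'=O(t)$, expression (S4) equals $(\lambda^2+\lambda'^2)/2+o(1)$. Put $W'=(\sqrt2a_j-\xi_{ij})/\sqrt3$, so that $a_j=(W_{ij}+\sqrt2W')/\sqrt3$. Let $w=t+\kappa/t$. If $w<W_{ij}\le t+1$ and $j$ is not a hub, then $|W'|\ge\sqrt t$ for large $N$. The pair $(W_{ij},W')$ is an orthogonal transform of $(a_j,\xi_{ij})$. The exponential Markov inequality thus bounds the probability of this event by
$$2e^{-w^2/2-t/2+o(1)}=o(\bar\Phi(t)).$$
By (i), $W_{ij}>t+1$ also has probability $o(\bar\Phi(t))$. This proves (ii). ∎

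By (i), whp all $W_{ij}\le C_0t$ for a suitable constant $C_0\ge2$. Define

$$\kappa^*(y)=\log\Big(\bar\varepsilon^{-m}\int e^{-\Lambda(y,y')}\,d\mu(y')\Big).$$

This is uniformly bounded, because $\iota$ is bi-Lipschitz and $c$ is bounded above and below. When $\varepsilon\to0$, $e^{\kappa^*}\to(2\pi)^{m/2}c$ uniformly on compact subsets of the open cube.

**Lemma 2.** *For fixed $\beta>0$, whp for all $i\neq j$,*
$$T_{ij}>\kappa^*(y_i)+\beta\ \Longrightarrow\ i\to j\ \Longrightarrow\ T_{ij}>\kappa^*(y_i)-\beta .$$

*Proof.* Let $\kappa=\kappa^*(y_i)\pm\beta$. By (S2), there is a deterministic $\delta_N\to0$ such that whp the number of scores above $\kappa$ lies between the two counts
$$\#\big\{j:\ t+[\kappa+\Lambda\pm\delta_N(1+\Lambda)]/t<W_{ij}\le C_0t\big\},\qquad\Lambda=\Lambda(y_i,y_j).$$
Given $y_i$ and a typical $z_i$, these counts are binomial. By Lemma 1(i), the success probability given $y_j$ is $(1+o(1))\bar\Phi(t)e^{-\kappa-\Lambda}$ for bounded $\Lambda$. It is at most $C\bar\Phi(t)e^{-\Lambda/2}$ for all $\Lambda$.

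Integrating over $y_j$ shows that both means are $(1+o(1))ke^{\kappa^*(y_i)-\kappa}$. Since $k\gg\log N$, Chernoff's inequality and a union bound apply. For every $i$, fewer than $k$ scores exceed the upper threshold and more than $k$ exceed the lower one. ∎

In particular, whp every arrow belongs to the set $E^+$ of pairs $(i,j)$ with $z_i$ typical and $t+(\Lambda/2-C)/t<W_{ij}\le C_0t$. Given all positions and $z_i$, membership in $E^+$ is independent over $j$, and

$$P\big((i,j)\in E^+\mid y_1,\dots,y_N,z_i\big)\le C\bar\Phi(t)e^{-\Lambda(y_i,y_j)/2}.\tag{S5}$$

### 3. Arrows between two small regions are well mixed

For a fixed integer $q\ge3$, divide the cube into cubic *bins* of side $\ell=1/(q\lceil1/\varepsilon\rceil)$. A bin $A$ has center $y_A$ and contains $N_A$ cells. In every regime $N\mu(A)\gtrsim k$, so whp $N_A=(1+o(1))N\mu(A)$ for all bins.

Each bin carries a probability vector $\nu$ on its cells. For weak noise, $\nu$ is uniform. Under (H), it is supported on the hubs and is proportional to
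$$w_j=\bar\Phi\big((\sqrt3\,t-a_j)/\sqrt2\big).$$
For a hub, the argument is $(1+o(1))t\sqrt{2/3}$, so $w_j=n^{-2/3+o(1)}$.

For bins $A\ne B$, a *block of mass $\pi$* is a set $E_{AB}$ of pairs $(i,j)\in A\times B$ such that, uniformly over all vectors $f,g$,

$$\frac1k\sum_{E_{AB}}(f_i-g_j)^2=(1+o(1))\,\pi\sum_{i\in A}\sum_{j\in B}\nu_j(f_i-g_j)^2.\tag{S6}$$

**Lemma 3.** *Assume (H), and let $\kappa_{AB}$ be deterministic and uniformly bounded. Whp, for all $A\ne B$, the pairs with $j$ a hub and $W_{ij}>t+\kappa_{AB}/t$ form a block of mass $e^{-\kappa_{AB}}\mu(B)/\bar\varepsilon^m$.*

*Proof.* Condition on the positions. The noise vectors in $A$ are independent of those in $B$. Write $\kappa=\kappa_{AB}$, and let $X_{ij}$ be the indicator of the stated event, with columns indexed by the hubs of $B$. Apart from (S3), each event below fails with probability $O(N^{-9})$, so union bounds apply.

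*Row sums.* Given a typical $z_i$, the row sum is binomial. By Lemma 1(ii), it equals $(1+o(1))P_0$, where $P_0=N_Be^{-\kappa}\bar\Phi(t)\asymp k$. In particular, $B$ contains hubs.

*Column sums.* Condition instead on the noise in $B$, assumed to satisfy (S3). The rows are now independent and identically distributed. Within a row, the $\xi_{ij}$ are jointly Gaussian, with covariances $\mathbf 1_{j=l}+o(t^{-2})$. Thus
$$p_j:=EX_{ij}=(1+o(1))e^{-\kappa}w_j.$$
Since $N_A\asymp k/\bar\Phi(t)$, we have $N_A\min_jp_j\ge n^{1/3+o(1)}\gg\log N$. Column $j$ therefore sums to $(1+o(1))N_Ap_j$. Counting the entries by rows and by columns gives $P:=\sum_jp_j=(1+o(1))P_0$. This relation depends only on the conditioned variables, so we may assume it below.

*Fluctuations.* For $j\ne l$, the joint density of $(\xi_{ij},\xi_{il})$ is $1+o(1)$ times the product of its marginals on $[-10t,10t]^2$. The complement has probability $o(p_jp_l)$ under both laws. Hence $\operatorname{Cov}(X_{ij},X_{il})=o(p_jp_l)$.

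Let $Z_i$ have entries $(X_{ij}-p_j)/\sqrt{p_j}$. The covariance estimate gives
$$\|EZ_iZ_i^{\mathsf T}\|\le1+o(P)=o(P).$$
When row $i$ sums to at most $2P$, we have $|Z_i|^2\le3P/\min_jp_j$. Apply the matrix Chernoff bound to $Z_iZ_i^{\mathsf T}$ multiplied by the indicator of this event. All rows satisfy the event, so
$$\Big\|\sum_iZ_iZ_i^{\mathsf T}\Big\|\le o(PN_A)+\frac{30P\log N}{\min_jp_j}=o(PN_A).$$

*Conclusion.* Subtract a common constant from $f$ and $g$ so that $\sum p_jg_j=0$. Then
$$\sum_{i,j}p_j(f_i-g_j)^2=P\sum_if_i^2+N_A\sum_jp_jg_j^2.$$
Expand $\sum X_{ij}(f_i-g_j)^2$. By the row and column estimates, its two square terms match the right side up to a factor $1+o(1)$. The fluctuation estimate gives $|Xg|^2\le o(PN_A)\sum p_jg_j^2$, so the cross term is $o(1)$ times the right side. Finally, $p_j=(1+o(1))P\nu_j$ and $P/k=(1+o(1))e^{-\kappa}\mu(B)/\bar\varepsilon^m$. ∎

### 4. Structure of the graph

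Let $G=\partial\iota^{\mathsf T}\partial\iota$ be the metric in cube coordinates. Define a probability density $\gamma(y,\cdot)$ on $\mathbb R^m$ as follows.

- For moderate noise, $\gamma$ is the centered Gaussian density with covariance $G^{-1}$.
- For weak noise, $\gamma$ is uniform on $\{u:\omega_mc\,(u^{\mathsf T}Gu)^{m/2}<1\}$. It equals $c\sqrt{\det G}$ there, and has covariance $2\vartheta G^{-1}$, with $\vartheta$ as in Theorem 2(a).

Let $\mathcal O$ be the open set of $(y,u)$ with $y$ interior, $u\ne0$ and $\gamma(y,u)>0$. Write $u_{ij}=(y_j-y_i)/\varepsilon$ and $u_{AB}=(y_B-y_A)/\varepsilon$.

**Lemma 4.** *Statement (i) holds in all three regimes. Statements (ii) and (iii) hold for weak or moderate noise.*

*(i) For each sufficiently large fixed $q$, whp any two distinct bins with $|y_A-y_B|\le2\ell$ are joined by a block of arrows of mass at least $\pi_0(q)>0$.*

*(ii) Fix a compact $\mathcal K\subset\mathcal O$ and $\beta>0$. For each sufficiently large fixed $q$, whp every pair with $(y_A,u_{AB})\in\mathcal K$ is joined by a block of arrows whose mass $\pi_{AB}$ is within a factor $1\pm\beta$ of $q^{-m}\gamma(y_A,u_{AB})$.*

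*(iii) The average of $|u_{ij}|^4$ over arrows is bounded in probability.*

*Proof.* Under (H), take a small $\beta'>0$. For the pairs in question, apply Lemma 3 with
$$\kappa_{AB}=2\beta'+\sup_{y\in A,\,y'\in B}\big[\kappa^*(y)+\Lambda(y,y')\big].$$
These numbers are bounded. By (S2) and Lemma 2, the resulting blocks consist of arrows. This proves (i).

On $\mathcal K$, we have $\Lambda=\frac12u_{AB}^{\mathsf T}Gu_{AB}+O(1/q)+o(1)$ and $\mu(B)=(1+o(1))c\sqrt{\det G}\,(\varepsilon/q)^m$. Together with $e^{\kappa^*}\to(2\pi)^{m/2}c$, this proves (ii). Statement (iii) follows from (S5), since
$$E\sum_{E^+}|u_{ij}|^4\le CN^2\bar\Phi(t)\varepsilon^m=CNk.$$

For weak noise, Bernstein's inequality and (S1) give, whp for all pairs,
$$|x_i-x_j|^2=2\operatorname{tr}\Sigma+(1+o(1))|\iota(y_i)-\iota(y_j)|^2+o(\varepsilon^2).$$
By Chernoff's inequality, the distance from $\iota(y_i)$ to its $k$-th nearest noise-free point lies between $\varepsilon/C$ and $C\varepsilon$ for every $i$. On compact subsets of the interior, it equals $(1+o(1))\varepsilon(\omega_mc(y_i))^{-1/m}$. Thus $u_{ij}$ is bounded on arrows. For the bins in (i) and (ii), every pair in $A\times B$ is an arrow in both directions. These pairs form a block of mass $N_B/k$, which has the required value. ∎

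From now on we argue deterministically. A diagonal argument over countably many choices of $(q,\beta,\mathcal K)$ gives events, of probability arbitrarily close to one for large $N$, on which all the preceding error terms vanish and (iii) holds with a fixed constant. It suffices to prove our limits along any sequence of samples from these events.

Consider weak or moderate noise. Taking $f=0$ and $g=1$ in (S6) shows that a block contains a fraction $(1+o(1))\mu(A)\pi_{AB}$ of all arrows. These fractions form Riemann sums for $\gamma\,du\,d\mu$, a probability measure on $\mathcal O$. Two consequences follow.

First, for large enough $\mathcal K$ and $q$, the blocks in (ii) contain all but a fraction $3\beta$ of the arrows. Letting $\beta\to0$, the empirical law of $(y_i,u_{ij})$ converges weakly to $\gamma\,du\,d\mu$. This proves **Theorem 1(b)**.

Second, with moderate noise these blocks end at hubs. By (S4) with $\lambda'=0$, a cell is a hub with probability at most $n^{-1/3+o(1)}$. Markov's inequality proves **Theorem 1(a)**.

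With moderate noise, almost every arrow thus ends at a hub and almost none starts at one. The fraction of reciprocated arrows tends to zero. With weak noise, the proof of Lemma 4 shows that this fraction tends to one.

### 5. The continuum limit of the graph energy

Write $\langle f,g\rangle_N=\frac1N\sum f_ig_i$. For smooth $\omega$, put
$$\mathcal E_N^\omega(f,g)=\frac1{Nk\varepsilon^2}\sum_{\text{edges}}\frac{\omega_i+\omega_j}2(f_i-f_j)(g_i-g_j).$$
Let $\mathcal E_N=\mathcal E_N^1$ and $\mathcal E(f,g)=\int\vartheta\,\nabla f\cdot\nabla g\,d\mu$, with $\vartheta$ as in Theorem 2. A single argument denotes the quadratic form. We say that $f_N\to f$ if $\|f_N-\varphi\|_N\to\|f-\varphi\|_{L^2(\mu)}$ for every continuous $\varphi$.

**Lemma 5.** *(i) In all three regimes, the sample variance satisfies $\operatorname{Var}_N(f)\le C(\varepsilon/\bar\varepsilon)^2\mathcal E_N(f)$. In particular, the graph is connected.*

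*(ii) With weak or moderate noise, suppose that $\|f_N\|_N$ and $\mathcal E_N(f_N)$ are bounded. Then a subsequence converges to some $f\in H^1$. Along it, for all smooth $\omega,\varphi$,*
$$\mathcal E^\omega_N(f_N,\varphi)\to\int\vartheta\omega\,\nabla f\cdot\nabla\varphi\,d\mu.\tag{S7}$$

*Proof.* *Compactness.* Let $\bar f_A$ be the ordinary average on a bin, and $\tilde f_A$ the $\nu$-average. With $g=f$, the double sum in (S6) is at least $N_A[\operatorname{Var}_Af+(\bar f_A-\tilde f_B)^2]$. Lemma 4(i) gives
$$\sum_A\ell^m\Big[\operatorname{Var}_Af+\sum_{0<|y_B-y_A|\le2\ell}(\bar f_A-\tilde f_B)^2\Big]\le C_q\varepsilon^2\mathcal E_N(f).$$
Any two bins sharing a face have a third bin within $2\ell$ of both. The same bound therefore holds for $\sum\ell^m(\bar f_A-\bar f_{A'})^2$, summed over bins sharing a face.

Let $\hat f$ interpolate the values $\bar f_A$ multilinearly between bin centers. Extend it to the boundary by nearest-point projection. Then
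$$\int|\nabla\hat f|^2d\mu\le C_q(\varepsilon/\bar\varepsilon)^2\mathcal E_N(f).$$
The step functions $\bar f,\tilde f$ are within $C_q\varepsilon\,\mathcal E_N(f)^{1/2}$ of $\hat f$ in $L^2$, and $\|f-\bar f\|_N$ obeys the same bound. Poincaré's inequality gives (i), and Rellich's theorem gives the subsequence in (ii). These bounds also show that, at bounded energy, $f_N\to f$ implies $\bar f_N\to f$ and $\tilde f_N\to f$ in $L^2$ for every large fixed $q$.

*Convergence of gradients.* Let $\mu(y)$ denote the density of $\mu$ in cube coordinates. Let $\psi(y,u)$ be odd in $u$ and supported in $\mathcal O$, with $\Psi=\mu(y)\gamma\psi\in C_c^\infty(\mathcal O)$. Writing $f_i$ for the entries of $f_N$, we claim that

$$\frac1{Nk}\sum_{i\to j}\frac{f_j-f_i}{\varepsilon}\,\psi(y_i,u_{ij})\to\iint(u\cdot\partial f)\,\Psi\,du\,dy.\tag{S8}$$

Choose $\mathcal K\supset\operatorname{supp}\psi$ and $q$ so that the blocks of Lemma 4(ii) miss at most a fraction $3\beta$ of the arrows. We make four replacements. Each error is controlled by Cauchy–Schwarz and the energy bound, with constants independent of $q$ and $\beta$.

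1. Discard the arrows outside the blocks. The error is $O(\sqrt\beta)$.
2. Replace $\psi(y_i,u_{ij})$ by $\psi(y_A,u_{AB})$. The error vanishes as $N\to\infty$ and then $q\to\infty$.
3. Replace $\frac1{kN_A}\sum_{E_{AB}}(f_j-f_i)$ by $\pi_{AB}(\tilde f_B-\bar f_A)$. Polarizing (S6) between $(f|_A,f|_B)$ and $(0,1)$ shows that the total error is $o(1)$.
4. Replace $\pi_{AB}N_A/N$ by $\ell^mq^{-m}\mu(y_A)\gamma(y_A,u_{AB})$. The error is $O(\beta)+o(1)$.

What remains is
$$\sum_{A,B}\ell^mq^{-m}\,\Psi(y_A,u_{AB})\,\frac{\tilde f_B-\bar f_A}{\varepsilon}.$$
For large $N$ the terms containing $\bar f_A$ cancel, because $\Psi$ is odd in $u$ and vanishes near the boundary. For fixed $B$, sum over the symmetric lattice of values $u=u_{AB}$. Oddness and Taylor's theorem give
$$\varepsilon^{-1}\sum_u\Psi(y_B-\varepsilon u,u)=-\sum_uu\cdot\partial_y\Psi(y_B,u)+O_q(\varepsilon).$$
Let $N\to\infty$, then $q\to\infty$, then $\beta\to0$. The limit is $-\iint f\,u\cdot\partial_y\Psi$. Integration by parts proves (S8).

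Such functions $\psi$ are dense among odd functions in $L^2(\gamma\,du\,d\mu)$. Weak convergence of the arrow law and Lemma 4(iii) therefore extend (S8) to $\psi=\omega(y)\,u\cdot\partial\varphi(y)$. Moreover,
$$\frac{\omega_i+\omega_j}{2}\cdot\frac{\varphi_j-\varphi_i}{\varepsilon}=\psi(y_i,u_{ij})+O(\varepsilon|u_{ij}|^2),$$
and the error is negligible by Lemma 4(iii).

Finally, a sum over edges gives weight $\frac12$ to reciprocated arrows and weight 1 to the others. Almost all weights equal 1 with moderate noise, and almost all equal $\frac12$ with weak noise. The exceptions are negligible by Hölder's inequality and Lemma 4(iii). Inserting the covariance of $\gamma$ gives (S7). ∎

**Proof of Theorem 1(c).** By (S7), $\mathcal E_N(\varphi)\to\mathcal E(\varphi)$ for smooth $\varphi$. The min–max principle gives the upper bound on each eigenvalue.

The first $l$ orthonormal eigenvectors therefore have bounded energy. Along a subsequence they converge to orthonormal functions in $H^1$. For any linear combination $f_N\to f$ of them, use $\mathcal E_N(f_N)\ge2\mathcal E_N(f_N,\varphi)-\mathcal E_N(\varphi)$. Taking the limit and then letting $\varphi\to f$ in $H^1$ gives $\liminf\mathcal E_N(f_N)\ge\mathcal E(f)$. Min–max gives the lower bound. ∎

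### 6. Proof of Theorem 2

Equation (1) has a unique mean-zero solution by the Lax–Milgram theorem. Equation (2) has at most one bounded solution. Indeed, it extends to bounded test functions in $H^1$, and the difference $w$ of two solutions satisfies $\int\vartheta w\nabla U\cdot\nabla w\,d\mu=\frac12\int Rw^2d\mu$. Hence
$$\int\Big(D\vartheta|\nabla w|^2+(R_++R_-)w^2\Big)d\mu=0,$$
so $w=0$. Existence follows from the limit constructed next.

**Convergence in (a) and (b).**

*The potential.* Since the graph is connected, $\mathcal E_N(V,f)=\langle R-\bar R,f\rangle_N$ for all $f$, where the sample mean $\bar R$ tends to zero. By Lemma 5(i), $\|V\|_N$ and $\mathcal E_N(V)$ are bounded. By Lemma 5(ii), every subsequential limit solves Eq. (1). Thus $V\to U$ and $\mathcal E_N(V)\to\mathcal E(U)$. Consequently,

$$\mathcal E_N(V-\varphi)\to\mathcal E(U-\varphi)\quad\text{for smooth }\varphi.\tag{S9}$$

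*Exponential moments.* For real $p$, Cauchy–Schwarz gives
$$(e^{pa}-e^{pa'})^2\le\tfrac p2(a-a')(e^{2pa}-e^{2pa'}).$$
Testing the equation for $V$ with $e^{2pV}$ yields
$$\mathcal E_N(e^{pV})\le|p|\,\|R\|_\infty\|e^{pV}\|_N^2.$$
Suppose $\|e^{pV}\|_N\to\infty$ along a subsequence. By Lemma 5, $g_N=e^{pV}/\|e^{pV}\|_N$ has a nonnegative subsequential limit of norm one. But for every $M$,
$$\langle g_N,1\rangle_N\le \frac{e^{|p|M}}{\|e^{pV}\|_N}+\frac{\|V\|_N}{M},$$
so that limit has integral zero. This contradiction shows that $\mathcal E_N(e^{pV})$ is bounded for each $p$.

*Linearizing the jump rates.* Put $v_{ij}=(V_i-V_j)/D$, and write $\sum'$ for the sum over edges divided by $Nk\varepsilon^2$. We have
$$(e^{pa}-e^{pa'})^2+(e^{-pa}-e^{-pa'})^2\ge8\sinh^2\big(p(a-a')/2\big).$$
Taking $p=4/D$ shows that $\sum'\sinh^2(2v_{ij})$ is bounded. Also, for $\beta>0$ and smooth $\varphi$,
$$\sum\nolimits'(V_i-V_j)^2\mathbf 1_{|V_i-V_j|>\beta}\le4\,\mathcal E_N(V-\varphi)+16\beta^{-2}\sum\nolimits'(\varphi_i-\varphi_j)^4.$$
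The last sum is $O(\varepsilon^2)$ by Lemma 4(iii). Taking $\varphi$ close to $U$ in (S9) shows that the left side tends to zero.

Let $\chi(v)=e^{|v|}-1-|v|$. Then $\chi^2=o(v^2)$ near zero, $\chi^2=O(v^2)$ on bounded sets, and $\chi^2=o(\sinh^22v)$ at infinity. Splitting the edges into small, intermediate and large $|v_{ij}|$ gives

$$\sum\nolimits'\chi(v_{ij})^2\to0.\tag{S10}$$

*The fate probabilities.* We have $0\le\hat h\le1$ and
$$\frac{\alpha D}2\sum_{j\sim i}e^{v_{ij}}(\hat h_i-\hat h_j)+R_-(y_i)\hat h_i=S(y_i).$$
Multiply by $\varphi_i/N$, sum over $i$, and expand the exponentials to first order. By (S10),

$$\frac D2\mathcal E_N(\hat h,\varphi)+\mathcal E_N^\varphi(\hat h,V)+\langle R_-\hat h-S,\varphi\rangle_N=o(1)\,\|\varphi\|_\infty\,\mathcal E_N(\hat h)^{1/2}.\tag{S11}$$

This holds for every vector $\varphi$. Taking $\varphi=\hat h$ shows that $\mathcal E_N(\hat h)$ is bounded. Lemma 5 gives a subsequential limit $h\in H^1$ with values in $[0,1]$.

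Now take $\varphi$ smooth. In the second term of (S11), (S9) lets us replace $V$ by a smooth approximation of $U$, with arbitrarily small error. Then (S7) shows that $h$ solves Eq. (2). Uniqueness gives convergence of the whole sequence. Approximating the fixed functions $U,h$ by continuous ones and using the law of large numbers gives the stated convergence in $\|\cdot\|_N$.

**The bias in (a).** Multiplying $\alpha$ by $\lambda$ replaces $\vartheta$ by $\lambda\vartheta$. Take $R_+=R_-=1$. Then $U=0$, and $S\mapsto h$ is the resolvent of the form $\frac D2\int\lambda\vartheta|\nabla f|^2d\mu$. Suppose it agreed with the true map for all continuous $0\le S\le1$. By linearity and density, the two resolvents would coincide, and so would their forms. This forces $\lambda\vartheta\equiv1$, so $c$ is constant.

**Part (c).** Let $y^1$ be the first cube coordinate. For small $\beta$, take
$$S=\beta^{-3}(\beta-y^1)_+,\qquad S'=\beta^{-3}(y^1-1+\beta)_+,\qquad R_+=R_-=S+S'.$$
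The true fate probability $h_\beta$ minimizes
$$\int\Big[\tfrac D2|\nabla h|^2+S(1-h)^2+S'h^2\Big]d\mu.$$
The competitor $1-y^1$ bounds this minimum uniformly in $\beta$, so $h_\beta$ is bounded in $H^1$. The mean of $(1-h_\beta)^2$ on $\{y^1<\beta/2\}$ is $O(\beta)$, as is the mean of $h_\beta^2$ on the opposite slab. Every weak limit as $\beta\to0$ therefore has traces 1 and 0 on the two faces. By compactness, $\operatorname{Var}_\mu h_\beta\ge v_0>0$ for all small $\beta$.

On the graph, $V=0$. For every $\alpha$, the vector $\hat h$ is harmonic outside the two slabs of width $\beta$. Its energy is thus at most that of the vector equal to $\hat h$ in the slabs and zero elsewhere. So $\sum_{\text{edges}}(\hat h_i-\hat h_j)^2$ is at most the number of edges meeting the slabs.

With strong noise, $\bar\varepsilon$ is bounded below. By (S5) and Chernoff's inequality, whp the number of such edges is at most $C\beta Nk$. Lemma 5(i) gives $\operatorname{Var}_N\hat h\le C'\beta$, with $C'$ independent of $\alpha$ and $\beta$. Therefore
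$$\|\hat h-h_\beta\|_N\ge\sqrt{v_0}-\sqrt{C'\beta}-o(1).$$
Fixing a small $\beta$ completes the proof. ∎

### 7. Proof of Theorem 3 and the Corollary

A bar now denotes the average over $z$, and norms are in $L^2(\rho)$. The Gaussian Poincaré inequality gives $\|f-\bar f\|^2\le\|\Sigma\|\,\|\nabla f\|^2$. By Eq. (1), the quadratic form in Eq. (3) is
$$\frac12\int\Big(D|\nabla f|^2+(R_++R_-)f^2\Big)\rho.$$
It is therefore coercive on $H^1(\rho)$, uniformly in $d$. Thus $h^Q$ exists and is unique. Both $\|h^Q\|_{H^1(\rho)}$ and the norm of the flux $\Xi=(I+Q)\nabla h^Q$ are bounded.

Let $K(y)=(I+Q(y))^{-1}$. It has operator norm at most one and is uniformly Lipschitz. Its symmetric part is $(I+Q^{\mathsf T}Q)^{-1}$. For fixed $y$, the $m\times m$ block $K_{yy}$ has expectation $\frac1d\operatorname{tr}(I+Q_0^{\mathsf T}Q_0)^{-1}I_m$. Each entry is a 2-Lipschitz function of $O$, so it has variance $O(1/d)$ by the Poincaré inequality on $SO(d)$. The Lipschitz bound in $y$ gives $K_{yy}\to\tau I_m$ uniformly, in probability. We argue along a sequence where this convergence holds.

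Averaging $\nabla h^Q=K\Xi$ over $z$ gives

$$\nabla_y\bar h^Q=K_{yy}\bar\Xi_y+K_{yz}\bar\Xi_z.\tag{S12}$$

For a smooth vector field $Y(y)$, test Eq. (3) with $\zeta=Y\cdot K_{yz}z$. Both $\zeta$ and $\nabla_y\zeta$ have norm $O(\|\Sigma\|^{1/2})$, while $\nabla_z\zeta=K_{yz}^{\mathsf T}Y$. Hence
$$\int Y\cdot K_{yz}\bar\Xi_z\,d\mu=O(\|\Sigma\|^{1/2})\to0.$$
Along a subsequence, $\bar h^Q\rightharpoonup h$ in $H^1(\mathcal M)$. Since $\tau$ is bounded below, (S12) gives $\bar\Xi_y\rightharpoonup\nabla h/\tau$ in $L^2$.

Testing Eq. (3) with functions of $y$ alone now yields Eq. (2), with $D/\tau$ in place of $D$. Its solution is unique in $H^1$ by the energy identity of Section 6, since $\nabla U$ is bounded. Rellich's theorem and $\|h^Q-\bar h^Q\|\to0$ prove the theorem.

For the Corollary, the snapshot is sampled independently of $O$. The expectation of $\|h^Q-h\|_N^2$ given $O$ is thus $\|h^Q-h\|^2$, which tends to zero in probability. Theorem 2(b), with diffusion constant $D/\tau$, gives $\|\hat h-h\|_N\to0$. ∎

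### 8. Proof of Theorem 4

The barrier $b$ is nonnegative and Lipschitz, and it vanishes on the support of $S$. Prepending a short segment to a path shows that, at an interior point of differentiability,
$$-\nabla b\cdot v\le(\nabla U\cdot v)_+\quad\text{for every }v.$$
Taking $v=-\nabla b$ gives $|\nabla b|^2\le-\nabla U\cdot\nabla b$ almost everywhere.

Write $h=h^Q$, which exists by the coercivity argument of Section 7. Put $\lambda=4/[D(1+\theta^2)]$ and $w=e^{\lambda b}$, and test Eq. (3) with $wh$.

Antisymmetry gives $|(I+Q)\nabla h|^2\le(1+\theta^2)|\nabla h|^2$. The integrand of the diffusion term is therefore at least
$$\frac D2w\Big(|\nabla h|^2-\lambda\sqrt{1+\theta^2}\,|h|\,|\nabla h|\,|\nabla b|\Big)\ge-\frac\lambda2\,wh^2|\nabla b|^2.$$

Since $\nabla U$ is bounded, Eq. (1) applies to the $z$-average of $wh^2$, which lies in $W^{1,1}$. The drift term thus equals
$$\frac12\int Rwh^2\rho-\frac\lambda2\int wh^2\,\nabla U\cdot\nabla b\;\rho\ \ge\ \frac12\int Rwh^2\rho+\frac\lambda2\int wh^2|\nabla b|^2\rho.$$

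The terms in $|\nabla b|^2$ cancel. As $w=1$ on the support of $S$,
$$\frac12\int(R_++R_-)wh^2\rho\le\int Sh\rho\le\frac12\int S\,d\mu+\frac12\int Sh^2\rho.$$
Finally, $R_-w\ge S$, so the last term is absorbed by the left side. This leaves $\int R_+wh^2\rho\le\int S\,d\mu$. ∎
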